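\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\begin{center}
{\bf \Large Why a Steric Zipper Is Staggered: Lennard-Jones Docking of Two Periodic Sheets without Local Traps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A model of an amyloid fibril is built by translating one $\beta$-sheet against another until their van der Waals energy is minimal. This paper asks which translations can be locally stable when the side chains form an infinite planar lattice and all pairs interact. For rectangular and hexagonal lattices there is an explicit threshold on the atomic size. Above it, the energy has exactly one local minimum up to symmetry, in which every atom faces the centre of a cell of the other sheet. Below it, no position with a positive gap is stable. The result holds for all Lennard-Jones and Morse potentials, and no other lattice has an optimal position that is independent of the exponents. For every lattice, the atom-on-atom position is unstable. For sheets with strands of finite length, a stable position with a positive gap is staggered by exactly half a strand spacing. The proofs rest on two new inequalities for the entropy of a discrete Gaussian as a function of its centre. They sharpen heat kernel results of Baernstein and, in the plane, of Regev and Stephens-Davidowitz.
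\end{abstract}

\noindent {\bf Highlights:}
$\blacktriangleright$ An untruncated Lennard-Jones docking problem whose local minima are all global.
$\blacktriangleright$ A sharp threshold between separated and coplanar sheets.
$\blacktriangleright$ The half-strand stagger derived from the pair potential.
$\blacktriangleright$ Monotonicity of the entropy of planar discrete Gaussians.

\section{Introduction}
The spine of an amyloid fibril consists of two $\beta$-sheets whose side chains mesh like the teeth of a zipper \cite{nelson,sawaya}. In the first atomic structure of such a steric zipper, each strand lies halfway between two strands of the opposite sheet \cite{nelson}.\\

Zhang, Hou, Wang, Wang and Zhang \cite{zhang} model the prion AGAAAAGA fibril by a sheet and a translated copy of it. They optimize a few contacts between C$_\beta$ atoms and average the results into one translation vector (their Eq.~3.10). To avoid local traps, they combine their LBFGS method with simulated annealing. This raises a question about the model itself. {\it If the sheets are periodic and all Lennard-Jones (LJ) interactions are kept, does the energy of the translation have any traps, and does it force the stagger?}\\

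We put the question in mathematical form. Let the teeth of one sheet occupy a lattice $\Lambda\subset\R^2\times\{0\}$. Let the other sheet be $\Lambda+(x,h)$, with shift $x\in\R^2$ and gap $h\in\R$. The interaction energy per tooth is
$$E(x,h)=\sum_{\lambda\in\Lambda}V\big(\sqrt{|x-\lambda|^2+h^2}\,\big),\qquad (x,h)\in\R^3\setminus\Lambda. \eqno(1.1)$$
The main example is the LJ potential with contact distance $r_0$,
$$V(r)=(r_0/r)^{12}-2(r_0/r)^6. \eqno(1.2)$$
Eq.~1.1 is also the energy of one atom adsorbed on a crystal plane, which has long been evaluated by Fourier expansion \cite{steele}.\\

The natural candidate for the shift is a {\it deep hole}, that is, a point of the plane farthest from $\Lambda$. For a rectangular or hexagonal lattice and a fixed gap, a deep hole minimizes both the sum of $r^{-12}$ and the sum of $r^{-6}$. But these sums enter Eq.~1.1 with opposite signs, so the repulsion favours the hole and the attraction opposes it. We prove that the repulsion always decides the matter once the gap is in equilibrium.\\

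Section 2 reviews earlier work, eliminates the gap, and states the two inequalities that we need. Section 3 gives the results on docking, and Section 4 concludes. All proofs are in the Supplementary Materials.

\section{Methods}
Lattice sums are usually studied through the theta function
$$\theta_s(x)=\sum_{\lambda\in\Lambda}e^{-s|x-\lambda|^2},\qquad s>0,$$
a multiple of the heat kernel of a flat torus. Its minimum is at the deep holes for rectangular lattices \cite{montgomery,bp} and, by Baernstein's theorem, for the hexagonal lattice \cite{baernstein}. B\'etermin and Petrache \cite{bp} applied this to the shifts of stacked layers, and theirs is the closest earlier work. Further results on the minima are in \cite{bfs,bachoc}, and the classification of the critical points is the subject of \cite{clz}. A minimizer common to all Gaussians also minimizes their positive mixtures, whereas Eq.~1.2 is a signed mixture. Studies of LJ lattice energies such as \cite{betermin,luowei} vary the lattice itself. We know of no earlier theorem that determines the local minima of Eq.~1.1.\\

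We call a potential {\it admissible} if $V(r)=\int_0^\infty e^{-sr^2}\rho(s)\,ds$, where $\rho$ is continuous and

(A1) for some $s_0>0$, $\rho<0$ on $(0,s_0)$ and $\rho>0$ on $(s_0,\infty)$;

(A2) $\int_0^\infty(1+1/s)e^{-\delta s}|\rho(s)|\,ds<\infty$ for every $\delta>0$;

(A3) $\int_{s_0}^\infty s\rho(s)\,ds=\infty$.

\noindent Every potential $Ar^{-2p}-Br^{-2q}$ with $A,B>0$ and $p>q>1$ is admissible, with $\rho=As^{p-1}/\Gamma(p)-Bs^{q-1}/\Gamma(q)$. This covers Eq.~1.2 and the 12--10 hydrogen bond potential of \cite{zhang}. The Morse potential $e^{-2\alpha(r-r_0)}-2e^{-\alpha(r-r_0)}$ is admissible too, with
$$\rho=\alpha\pi^{-1/2}s^{-3/2}\big(e^{2\alpha r_0-\alpha^2/s}-e^{\alpha r_0-\alpha^2/(4s)}\big).$$

The {\it discrete Gaussian} centred at $x$ gives probability $e^{-s|x-\lambda|^2}/\theta_s(x)$ to $\lambda\in\Lambda$. Let $m_s(x)$ be its mean. Then
$$\nabla\theta_s=2s(m_s-x)\theta_s,\qquad J_s:=\nabla m_s=2s\Cov(\lambda,\lambda)=I+\frac{\nabla^2\log\theta_s}{2s}. \eqno(2.1)$$
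Write $d(x)$ for the distance from $x$ to $\Lambda$. We have $E(x,h)=F(x,h^2)$, where
$$F(x,u)=\int_0^\infty e^{-su}\theta_s(x)\rho(s)\,ds,\qquad u>-d(x)^2.$$
Negative values of $u$ are not physical, but they let us treat all shifts alike.

\begin{lemma}
Let $V$ be admissible. For each $x$, the function $F(x,\cdot)$ has exactly one critical point $u(x)$. It is a nondegenerate global minimum and depends smoothly on $x$. The signed measure $d\nu_x=se^{-su(x)}\theta_s(x)\rho(s)\,ds$ has total mass zero, and the relaxed energy $\E(x)=F(x,u(x))$ satisfies
$$\nabla\E(x)=2\int\big(m_s(x)-m_{s_0}(x)\big)\,d\nu_x(s). \eqno(2.2)$$
If $m_s(x)=x$ for all $s$, then also
$$\nabla^2\E(x)=2\int\big(J_s(x)-J_{s_0}(x)\big)\,d\nu_x(s). \eqno(2.3)$$
\end{lemma}

By (A1), a component of Eq.~2.2 has a definite sign whenever that component of $m_s(x)$ is monotone in $s$. This is the classical argument of one sign change \cite{karlin}. The work lies in proving the monotonicity.\\

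For each of the following lattices we fix a deep hole $c$ and a {\it chamber} $\Omega$.
\begin{itemize}
\item The line: $\Lambda=a\Z$, $c=a/2$ and $\Omega=[0,c]$.
\item Rectangular: $\Lambda=a_1\Z\times a_2\Z$, $c=(a_1/2,a_2/2)$ and $\Omega=[0,c_1]\times[0,c_2]$.
\item Hexagonal: $\Lambda=\Z(a,0)+\Z(a/2,a\sqrt3/2)$, $c=(a/2,a/(2\sqrt3))$, and $\Omega$ is the triangle with vertices $0$, $(a/2,0)$, $c$.
\end{itemize}
The reflections in the sides of $\Omega$ preserve $\Lambda$, and the images of $\Omega$ under the group they generate cover the whole space.

\begin{theorem}
For these lattices and every $x\in\Omega$, each component of $m_s(x)$ is nonincreasing in $s$.
\end{theorem}

\begin{theorem}
For every lattice $\Lambda\subset\R^2$ and every $x\notin\Lambda$, the function
$$s\longmapsto\frac1s\log\frac{\theta_s(x)}{\theta_s(0)}$$
decreases strictly from $0$ to $-d(x)^2$.
\end{theorem}

The Shannon entropy of the discrete Gaussian is $-s^2\partial_s(s^{-1}\log\theta_s(x))$, and its gradient in $x$ is $-2s^2\partial_sm_s$. So Theorem 1 says that the entropy increases in each coordinate across $\Omega$, and is largest at the deep hole. Theorem 2 says that on every planar lattice the entropy is smallest at the lattice points.\\

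Since $m_s(x)\to x$ as $s\to0$, Theorem 1 gives $\nabla\theta_s\le0$ on $\Omega$. Baernstein's minimum principle is thus an integrated form of it. Regev and Stephens-Davidowitz \cite{rs} proved in all dimensions that $\theta_s(x)/\theta_s(0)$ is nonincreasing in $s$. Theorem 2 shows that in the plane even its $s$-th root decreases. (The comparison between $s$ and an integer multiple of $s$ already follows from their monotonicity under passage to a sublattice.)\\

We prove Theorem 1 by a maximum principle for $\partial_sm_s$. Maximum principles give spatial monotonicity of heat kernels in \cite{acmm}, and invariant cones of gradients are familiar from the hot spots problem \cite{ab}. Here the coefficients of the system blow up at the initial time. We control them with an $L^1$ estimate in the manner of Kato's inequality \cite{kato}.

\section{Results and Discussion}
\subsection{Rectangular and Hexagonal Sheets}
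Put
$$K=\sum_{\lambda\in\Lambda}\frac{V'(|c-\lambda|)}{|c-\lambda|}=2F_u(c,0). \eqno(3.1)$$
The inequality $K<0$ says that a tooth is too large to rest inside a hole.

\begin{theorem}
Let $\Lambda$ be rectangular or hexagonal, and let $V$ be admissible.
\begin{itemize}
\item[(i)] The critical points of $\E$ in $\Omega$ are the vertices of $\Omega$, and all are nondegenerate. The vertex $0$ is a maximum, $c$ is a minimum, and the others are saddles.
\item[(ii)] If $K<0$, there is $h^*>0$ such that the local minimizers of $E$ are exactly the points $(c',\pm h^*)$ with $c'$ a deep hole. They are global minimizers with positive definite Hessian. At every other critical point the Hessian of $E$ has a negative eigenvalue.
\item[(iii)] If $K\ge0$, every local minimizer of $E$ has $h=0$.
\end{itemize}
\end{theorem}

In case (ii), a local search that reaches a critical point with positive semidefinite Hessian has solved the global problem, so annealing is unnecessary. Each tooth is then optimally placed on its own. Hence no rotation or deformation of the second sheet can lower the interaction energy per tooth. Also, a honeycomb layer is the union of two hexagonal lattices for which the ring centres are common deep holes. So when $K<0$, the optimal site of an atom adsorbed on a honeycomb is above a ring centre.\\

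For Eq.~1.2, the condition $K<0$ reads
$$r_0>r_c:=\Big(\sum_\lambda|c-\lambda|^{-8}\Big/\sum_\lambda|c-\lambda|^{-14}\Big)^{1/6}. \eqno(3.2)$$
Numerically, $r_c\approx0.708a$ for the square lattice and $r_c\approx0.578a$ for the hexagonal lattice. The template of \cite{zhang} has two strands per $9.666$ angstroms, and its C$_\beta$ anchors are about $6.5$ angstroms apart along a strand. If we idealize it as a $4.833\times6.5$ rectangular lattice, then $r_c\approx4.05$ angstroms. A united-atom methyl group, the side chain of alanine, has $r_0\approx4.2$ angstroms \cite{trappe} and falls under (ii). The bare carbon contact distance of $3.4$ angstroms used in \cite{zhang} falls under (iii). With that value, the idealized C$_\beta$ layers alone cannot hold each other apart.

\subsection{Strands of Finite Length}
A fibril is periodic only along its axis, and its sheets have a thickness. Let $\mathcal Y,\mathcal Y'\subset\R$ and $\mathcal Z,\mathcal Z'\subset[0,\infty)$ be arbitrary nonempty finite sets, and consider the sheets
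$$S=a\Z\times\mathcal Y\times(-\mathcal Z),\qquad S'=a\Z\times\mathcal Y'\times\mathcal Z'.$$

\begin{theorem}
Let $V$ be admissible, and consider the interaction energy per period of $S$ and $S'+(x_1,x_2,h)$, for $h>0$. At every critical point $x_1\in\frac a2\Z$. At every local minimizer $x_1\in\frac a2+a\Z$.
\end{theorem}

Suppose that $S'$ is the image of $S$ under a half turn about the axis. Then the two sheets of any stable pair with $h>0$ are related by a twofold screw motion, the symmetry observed in \cite{nelson}.

\subsection{Arbitrary Lattices}
\begin{theorem}
Let $\Lambda$ be any planar lattice.
\begin{itemize}
\item[(i)] For every admissible $V$, we have $\E(x)<\E(0)$ for all $x\notin\Lambda$, and $\nabla^2\E(0)$ is negative definite. In particular, no position $(0,h)$ is a local minimizer of $E$.
\item[(ii)] Fix $r_0>\max d$ and let $V_q=(r_0/r)^{4q}-2(r_0/r)^{2q}$. Suppose that, for one shift $x$ and a sequence $q\to\infty$, the energy of $V_q$ has a global minimizer $(x,h_q)$. Then $\Lambda$ is rectangular or hexagonal, and $x$ is a deep hole.
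\end{itemize}
\end{theorem}

Thus the lattices of Theorem 3 are the only ones whose optimal shift is fixed by geometry alone.

\section{Conclusion}
For rectangular and hexagonal sheets whose teeth are too large to enter the holes, LJ docking has one solution and no traps. The reason is that the balance of forces across the gap turns the lateral force into a difference of means of discrete Gaussians, and these means are monotone in the width.\\

Our model has rigid sheets and one kind of atom. Theorem 4 also requires a plane separating the sheets, so it does not cover long side chains that overlap in depth. We have not located the coplanar minimizers of Theorem 3(iii), nor counted the local minima for other lattices. It would also be interesting to know whether Theorem 2 holds in all dimensions.

\section*{Supplementary Materials}
Inequalities between vectors are componentwise. The functions $\theta_s$, $m_s$ and $J_s$ are real analytic in $s$, and a monotone analytic function is constant or strictly monotone. By Poisson summation, $m_s(x)\to x$, $J_s\to I$ and $s^{-1}\log(\theta_s(x)/\theta_s(0))\to0$ as $s\to0$. As $s\to\infty$, the discrete Gaussian and its moments converge exponentially fast to those of the uniform law on the lattice points nearest to $x$.

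\subsection*{Proof of Lemma 1}
Locally uniformly in $x$, the function $\theta_s(x)$ and its $x$-derivatives are $O\big((1+1/s)e^{-s(d(x)^2-\delta)}\big)$ for every $\delta>0$. By (A2), $F$ is smooth and can be differentiated under the integral. Consider
$$-e^{s_0u}F_u(x,u)=\int_0^\infty se^{-(s-s_0)u}\theta_s(x)\rho(s)\,ds.$$
Its $u$-derivative is negative, because $(s-s_0)\rho(s)>0$ for $s\ne s_0$. It tends to $-\infty$ as $u\to\infty$. It tends to $+\infty$ as $u\downarrow-d(x)^2$, by (A3) and $\theta_s(x)\ge e^{-sd(x)^2}$. So it has one simple zero $u(x)$, at which $F_u$ changes sign from negative to positive. The implicit function theorem gives smoothness.

The equation $F_u=0$ says that $\nu_x$ has mass zero. By Eq.~2.1, $\nabla\E=\nabla_xF=2\int(m_s-x)\,d\nu_x$, which is Eq.~2.2. If $m_s(x)=x$ for all $s$, then $\nabla_xF_u=0$ at $x$. Hence $\nabla^2\E=\nabla_x^2F=2\int(J_s-I)\,d\nu_x$, which is Eq.~2.3. $\hfill\blacksquare$

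\subsection*{Proof of Theorem 1}
The rectangular case is a product of two copies of the line. So let $\Omega\subset\R^n$ be the interval ($n=1$) or the triangle ($n=2$), and scale to $a=1$.

Call a vector field $z$ on $\R^n$ {\it symmetric} if $z(\sigma x)=\sigma'z(x)$ for each reflection $\sigma$ in a side of $\Omega$, where $\sigma'$ is the linear part of $\sigma$. On a side, a smooth symmetric field is tangent and its normal derivative is normal. For $n=1$ the field vanishes at the endpoints. Write $z^\pm=\max(\pm z,0)$ componentwise.

\begin{lemma}
Let $z(\tau,\cdot)$ and $b(\tau,\cdot)$ be symmetric fields, smooth for $\tau>0$. Let $M(\tau,x)$ be a continuous symmetric matrix with nonnegative off-diagonal entries on $\Omega$. Suppose that on $\Omega$
$$z_\tau\ge\tfrac12\Delta z+(b\cdot\nabla)z+Mz,\qquad \lambda_{\max}(M)-\operatorname{div}b\le n/\tau,$$
and that $\int_\Omega|z^-|=o(\tau^n)$ as $\tau\to0$. Then $z\ge0$ on $\Omega$ for all $\tau>0$.
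\end{lemma}
{\it Proof.}\quad The function $\Psi(z)=(|z^-|^2+\epsilon^2)^{1/2}$ is convex. Its gradient $-z^-/\Psi$ is Lipschitz and nonpositive. Therefore
$$\frac d{d\tau}\int_\Omega\Psi(z)\le\int_\Omega\nabla\Psi(z)\cdot\big(\tfrac12\Delta z+(b\cdot\nabla)z+Mz\big).$$
Integrate the first term by parts. The interior contribution is nonpositive by convexity. Each side of the triangle has a tangent vector $t\ge0$. There $z=\zeta t$ for a scalar $\zeta$, so $z^-=\zeta^-t$ is tangent too. The normal derivative of $z$ is normal, so the boundary contribution vanishes. It also vanishes for $n=1$.

The second term equals $-\int_\Omega\Psi(z)\operatorname{div}b$, because $b$ is tangent to the boundary. Since $z_i^-z_i^+=0$, we have $z^-\cdot Mz^+\ge0$. So the third integrand is at most $\lambda_{\max}(M)|z^-|^2/\Psi$.

Now integrate in $\tau$ and let $\epsilon\to0$. The function $N(\tau)=\int_\Omega|z^-|$ satisfies
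$$N(\tau_2)\le N(\tau_1)+\int_{\tau_1}^{\tau_2}\frac n\tau N(\tau)\,d\tau\qquad(0<\tau_1<\tau_2).$$
Gronwall's inequality gives $N(\tau_2)\le(\tau_2/\tau_1)^nN(\tau_1)$, which tends to $0$ as $\tau_1\to0$. $\hfill\blacksquare$\\

Put $\tau=1/(2s)$ and $p=\tau^{-n/2}\theta_s$, so that $p_\tau=\frac12\Delta p$. We drop the index $s$. We must show that $z=\partial_\tau m$ is nonnegative on $\Omega$.\\

{\it Step 1: $x-m\ge0$ on $\Omega$.} The symmetric field
$$-\nabla p=\tau^{-1-n/2}\sum_\lambda(x-\lambda)e^{-|x-\lambda|^2/(2\tau)}=\frac p\tau(x-m)$$
solves the heat equation. On $\Omega$ the term $\lambda=0$ is nonnegative, and the rest is exponentially small as $\tau\to0$. Lemma 2 applies with $b=0$ and $M=0$.\\

{\it Step 2: all entries of $J$ are nonnegative on $\Omega$.} The matrix $J$ is positive semidefinite, so only $J_{12}$ in the hexagonal case needs proof. Let $\vartheta$ and $\tilde\vartheta$ be the theta functions of $\Z$ and $\sqrt3\Z$. Splitting $\Lambda$ into even and odd rows gives
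$$\theta=\vartheta(x_1)\tilde\vartheta(x_2)\big(1+e^{\alpha(x_1)+\beta(x_2)}\big),$$
where
$$\alpha=\log\frac{\vartheta(1/2-x_1)}{\vartheta(x_1)},\qquad\beta=\log\frac{\tilde\vartheta(\sqrt3/2-x_2)}{\tilde\vartheta(x_2)}.$$
By Step 1 for the line, $\alpha'\ge0$ on $[0,1/2]$ and $\beta'\ge0$ on $[0,\sqrt3/2]$. Hence
$$J_{12}=\tau\,\partial_1\partial_2\log\theta=\tau\alpha'\beta'\frac{e^{\alpha+\beta}}{(1+e^{\alpha+\beta})^2}\ge0.$$

{\it Step 3: the equation for $z$.} Both $p$ and $pm$ solve the heat equation. So $m_\tau=\frac12\Delta m+(b\cdot\nabla)m$, with $b=\nabla\log p=(m-x)/\tau$. Differentiating in $\tau$ gives
$$z_\tau=\tfrac12\Delta z+(b\cdot\nabla)z+\frac1\tau Jz+\frac1{\tau^2}J(x-m). \eqno(5.1)$$
The last term is nonnegative on $\Omega$, by Steps 1 and 2. The fields $z$ and $b$ are symmetric. For $M=J/\tau$ we have
$$\lambda_{\max}(M)-\operatorname{div}b=\frac{\lambda_{\max}(J)-\operatorname{tr}J+n}\tau\le\frac n\tau.$$

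{\it Step 4: the limit $\tau\to0$.} Direct differentiation gives $z=\Cov(\lambda,|x-\lambda|^2)/(2\tau^2)$. Expanding the square about $c$, we get
$$z=\frac1\tau J(c-x)+\frac1{2\tau^2}\Cov\big(\lambda,\ |\lambda-c|^2-|c|^2\big). \eqno(5.2)$$
The first term is nonnegative on $\Omega$, by Step 2 and because $c\ge x$.

Let $\Lambda_c$ be the set of lattice points nearest to $c$. It contains $0$, so $|\lambda-c|^2-|c|^2$ vanishes on it. For each vertex of $\Omega$, the nearest lattice points include $0$ and lie in $\Lambda_c$. So for $\lambda\notin\Lambda_c$, the affine function $x\mapsto|x-\lambda|^2-|x|^2$ is positive at the vertices. It is therefore at least $\delta|\lambda|^2$ on $\Omega$, for some $\delta>0$ independent of $\lambda$. Such a point $\lambda$ has probability at most $e^{-\delta|\lambda|^2/(2\tau)}$.

It follows that the second term of Eq.~5.2, and with it $z^-$, is exponentially small as $\tau\to0$, uniformly on $\Omega$. Lemma 2 gives $z\ge0$. $\hfill\blacksquare$\\

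We shall use the following strict form of Theorem 1.

\begin{lemma}
If $x\in\Omega$ is not a vertex, some component of $m_s(x)$ is strictly decreasing in $s$. If $v$ is a vertex, then $m_s(v)=v$ and $J_s(v)$ is diagonal. Its $i$-th entry is strictly decreasing in $s$ if $v_i=0$, and strictly increasing if $v_i=c_i$.
\end{lemma}
{\it Proof.}\quad As $s$ runs from $0$ to $\infty$, the mean $m_s(x)$ moves from $x$ to the centroid of the nearest lattice points. This centroid is a vertex of $\Omega$, which proves the first claim.

By symmetry, $m_s(v)=v$ and $J_s(v)$ is diagonal. At the vertices $0$ and $c$ of the triangle it is a multiple of $I$. The $i$-th component of $\partial_sm_s$ is nonpositive on $\Omega$ and vanishes at $v$. So $\partial_sJ_{ii}(v)\le0$ if a side leaves $v$ in the direction $e_i$, and $\partial_sJ_{ii}(v)\ge0$ if one leaves in the direction $-e_i$. This covers all cases. The entries are not constant, since they tend to $1$ as $s\to0$ and to $0$ or $\infty$ as $s\to\infty$. $\hfill\blacksquare$

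\subsection*{Proof of Theorem 2}
Scale and rotate so that $\Lambda$ has covolume one and shortest vector $(a,0)$. Then
$$\Lambda=\{(a(k+j\beta),\,j/a):j,k\in\Z\}$$
for some $\beta$, and the dual lattice $\Lambda^*$ is $\Lambda$ turned by a right angle. Put
$$D=s\partial_s,\qquad f=\frac{\theta_s(x)}{\theta_s(0)},\qquad A=\frac{\pi^2}{sa^2},\qquad B=\frac s{a^2}.$$
By analyticity and the limits at $0$ and $\infty$, it suffices to prove
$$D(s^{-1}\log f)\le0\quad\text{for all }s\text{ and }x. \eqno(5.3)$$
For any constant $\kappa$, let $G=e^{\kappa s}f$. Then Eq.~5.3 is equivalent to $DG\le G\log G$. As $G-1\le G\log G$, it is enough to find, for each $s$ and $x$, a constant $\kappa$ for which
$$\mathcal N:=G-1-DG\ge0.$$

Let $\eta(s)=-D\log\theta_s(0)$ be the mean of $s|\lambda|^2$ under the centred discrete Gaussian. Poisson summation gives $\eta(s)+\eta(\pi^2/s)=1$. Hence $0<\eta<1$ and $\eta(\pi)=1/2$. Also, since $Y\coth(Y/2)$ increases for $Y>0$,
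$$Y\sinh Y\le\Big(L+\frac{2L}{e^L-1}\Big)(\cosh Y-1)\qquad\text{if }|Y|\le L. \eqno(5.4)$$

{\it Case 1: $B\le4$.} Take $\kappa=0$ and $s^*=\pi^2/s$. Poisson summation gives $f=\sum_{\mu\in\Lambda^*}p_\mu\cos(2\pi\mu\cdot x)$, with probabilities $p_\mu$ proportional to $e^{-s^*|\mu|^2}$. Thus
$$\mathcal N=\sum_{\mu\ne0}p_\mu\big(1-\cos(2\pi\mu\cdot x)\big)\big(s^*|\mu|^2-\eta(s^*)-1\big).$$
This is nonnegative, because $s^*|\mu|^2\ge\pi^2/B>2$.\\

{\it Case 2: $A\ge4$ and $B\ge4$.} By periodicity, write $x=(a\xi,y/a)$ with $|y|\le1/2$. Take $\kappa=y^2/a^2$. For $j,k\in\Z$ put
$$P=Ak^2,\quad Q=Bj^2,\quad X=2\pi k\xi,\quad Y=2Bjy,\quad\gamma=2\pi jk\beta,$$
and let $U=1-\cos X$ and $C=\cosh Y-1$. Apply Poisson summation in $k$ only, and pair $j$ with $-j$. This gives
$$G-1=\frac1Z\sum_{j,k}e^{-P-Q}\big[(C\cos X-U)\cos\gamma+\sinh Y\sin X\sin\gamma\big],$$
where $Z=\sum_{j,k}e^{-P-Q}\cos\gamma$. Let $\zeta=DZ/Z$. From $DP=-P$, $DQ=Q$ and $DY=Y$, we get $Z\mathcal N=\Sigma_1+\Sigma_2+\Sigma_3$, where
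$$\begin{array}{rcl}
\Sigma_1&=&\sum e^{-P-Q}\,U\cos\gamma\,(P-1-\zeta-Q),\\[3pt]
\Sigma_2&=&\sum e^{-P-Q}\cos X\cos\gamma\,(W-PC),\\[3pt]
\Sigma_3&=&\sum e^{-P-Q}\sin X\sin\gamma\,\big[(1+\zeta+Q-P)\sinh Y-Y\cosh Y\big],
\end{array}$$
and $W=(1+\zeta+Q)C-Y\sinh Y$.

The next three sums decrease in $A\ge4$, and their values at $A=4$ give
$$\sum_{k\ne0}e^{-P}<0.037,\qquad\sum_{k\ne0}Pe^{-P}<0.147,\qquad\sum_{k\ne0}P^2e^{-P}<0.59. \eqno(5.5)$$
The same bounds hold for $Q$. Let $\epsilon_1=\sum_{k\ne0}e^{-P}$ and $\epsilon_2=\sum_{j\ne0}e^{-Q}$. Since $\gamma=0$ when $jk=0$, we have $Z\ge1+\epsilon_1+\epsilon_2-\epsilon_1\epsilon_2\ge1$. In $DZ=\sum e^{-P-Q}(P-Q)\cos\gamma$, the terms with $j=0$ and those with $k=0$ have opposite signs. So
$$|\zeta|\le0.147+2(0.147)(0.037)<0.16.$$

Put $\bar U=\sum_ke^{-P}U$ and $\bar C=\sum_je^{-Q}C$. In $\Sigma_1$, fix $k\ne0$ and separate the term $j=0$. Eq.~5.5 gives
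$$\Sigma_1\ge\big(0.963(4-1.16)-0.147\big)\bar U\ge2.58\,\bar U.$$
For $j\ne0$ we have $|Y|\le Q$ and $2Q/(e^Q-1)<0.15$. So $W\ge0.69C$ by Eq.~5.4. In $\Sigma_2$, fix $j\ne0$ and separate the term $k=0$. This gives
$$\Sigma_2\ge(0.963\cdot0.69-0.147)\bar C\ge0.51\,\bar C.$$

Only terms with $jk\ne0$ occur in $\Sigma_3$. Let $g=Q-|Y|$, so that $g\ge4(j^2-|j|)$. The bracket in $\Sigma_3$ is odd in $Y$, and for $Y\ge0$ it equals
$$(1+\zeta+g-P)\sinh Y-Ye^{-Y}.$$
As $0\le Ye^{-Y}\le\sinh Y$ and $P\ge4$, its modulus is at most
$$(P+0.16+g)|\sinh Y|\le P(1.04+g/4)|\sinh Y|.$$
Moreover $\sin^2X\le2U$ and $\sinh^2Y\le2Ce^{Q-g}$. The function $(1.04+g/4)^2e^{-g}$ decreases for $g\ge0$, so its sum over $j\ne0$ is less than $2.2$. The Cauchy--Schwarz inequality now gives
$$\begin{array}{rcl}
|\Sigma_3|&\le&\Big(\sum\limits_{k\ne0}Pe^{-P}\sqrt{2U}\Big)\Big(\sum\limits_{j\ne0}(1.04+g/4)e^{-g/2}\sqrt{2e^{-Q}C}\Big)\\[10pt]
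&\le&2\sqrt{0.59\cdot2.2\,\bar U\bar C}.
\end{array}$$
Since $0.59\cdot2.2<1.3<2.58\cdot0.51$, we obtain $|\Sigma_3|\le\Sigma_1+\Sigma_2$. Hence $\mathcal N\ge0$.\\

{\it Case 3: $A<4<B$.} Here $s>\pi$, and $L=s|\lambda|^2\ge\pi^2/A>2.46$ for all $\lambda\ne0$. Let $p_\lambda=e^{-L}/\theta_s(0)$.

We first show that $\eta$ is nonincreasing on $(0,\infty)$. For $s$ in the present case, $D\eta=\sum p_\lambda L(1+\eta-L)\le0$. For $s$ in Case 1 or 2, Eq.~5.3 holds for all $x$, with equality at $x=0$. Taking the Hessian at $x=0$ shows that
$$\partial_sJ_s(0)\ \text{ is negative semidefinite}. \eqno(5.6)$$
As $\operatorname{tr}J_s(0)=2\eta$, again $D\eta\le0$. Therefore $\eta(s)\le1/2$ for $s>\pi$.

By periodicity, assume that $0$ is a lattice point nearest to $x$, and take $\kappa=|x|^2$. Then $Y=2s\lambda\cdot x$ satisfies $|Y|\le L$, and $G=\sum p_\lambda\cosh Y$. Thus
$$\mathcal N=\sum_{\lambda\ne0}p_\lambda\big[(1+L-\eta)(\cosh Y-1)-Y\sinh Y\big].$$
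Each term is nonnegative by Eq.~5.4, because $2L/(e^L-1)<1/2$ for $L\ge2.46$. This proves Eq.~5.3, and so Eq.~5.6 also holds for all $s$. $\hfill\blacksquare$

\subsection*{Proof of Theorem 3}
(i) If $x\in\Omega$ is not a vertex, then Lemma 3, (A1) and Eq.~2.2 show that a component of $\nabla\E(x)$ is negative. At a vertex $v$ the gradient vanishes. By Lemma 3 and Eq.~2.3, the Hessian is diagonal. Its $i$-th entry is negative if $v_i=0$ and positive if $v_i=c_i$. This proves (i). In particular, the local minimizers of the periodic function $\E$ are the deep holes, and they are global.\\

A point $(x,h)$ with $h\ne0$ is critical for $E$ exactly when $h^2=u(x)$ and $\nabla\E(x)=0$. At such a point $E_{hh}=4h^2F_{uu}>0$, and the Schur complement of this entry in $\nabla^2E$ is $\nabla^2\E(x)$. So $\nabla^2E$ is positive definite if $x$ is a deep hole, and has a negative eigenvalue otherwise. By Lemma 1, $u(c)>0$ if and only if $K<0$. This proves (iii).\\

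(ii) Put $h^*=\sqrt{u(c)}$. Then $E(x,h)\ge\E(x)\ge\E(c)=E(c,\pm h^*)$. It remains to examine the points $(x,0)$ with $x\in\Omega\setminus\{0\}$. Let $\omega(s)=\theta_s(x)/\theta_s(c)$ and $x_t=x+t(c-x)$. By Eq.~2.1,
$$\log\omega(s)=2s\int_0^1\big(x_t-m_s(x_t)\big)\cdot(c-x)\,dt.$$
By Theorem 1 the integrand is nonnegative and nondecreasing in $s$, so $\omega$ is nondecreasing. Then (A1) gives
$$E_{hh}(x,0)=-2\int s\,\omega(s)\theta_s(c)\rho(s)\,ds\le\omega(s_0)K<0.$$
The Hessian therefore has a negative eigenvalue at each of these points. $\hfill\blacksquare$

\subsection*{Proof of Theorem 4}
Let $\theta_s$, $m_s$ and $J_s$ refer to the line $a\Z$. The energy per period is
$$\tilde E=\int_0^\infty\theta_s(x_1)\,\Phi_s(x_2)\,\Xi_s(h)\,\rho(s)\,ds,$$
where $\Phi_s=\sum_{y,y'}e^{-s(x_2+y'-y)^2}$ and $\Xi_s=\sum_{z,z'}e^{-s(h+z+z')^2}$. We have $\partial_h\Xi_s=-2sH_s\Xi_s$, where $H_s$ is the mean of the positive numbers $\ell=h+z+z'$ with weights $e^{-s\ell^2}$. Thus $H_s>0$ and $\partial_sH_s=-\Cov(\ell,\ell^2)\le0$.

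Suppose that $\partial_h\tilde E=0$. Then $d\nu=sH_s\theta_s\Phi_s\Xi_s\rho\,ds$ has mass zero. By symmetry we may take $x_1\in[0,a/2]$. If $0<x_1<a/2$, then $(x_1-m_s)/H_s$ is positive and strictly increasing in $s$, by Lemma 3. So (A1) gives
$$\partial_1\tilde E=-2\int\frac{x_1-m_s(x_1)}{H_s}\,d\nu<0.$$
If $x_1=0$, then $(1-J_s(0))/H_s$ is positive and strictly increasing. In the same way,
$$\partial_1^2\tilde E=-2\int\frac{1-J_s(0)}{H_s}\,d\nu<0.$$
So a critical point has $x_1\in\{0,a/2\}$, and a local minimizer has $x_1=a/2$. $\hfill\blacksquare$

\subsection*{Proof of Theorem 5}
(i) Let $x\notin\Lambda$, $f_s=\theta_s(x)/\theta_s(0)$ and $\kappa=-s_0^{-1}\log f_{s_0}$. By Theorem 2, $0<\kappa<d(x)^2$, and $e^{\kappa s}f_s-1$ has the sign opposite to $\rho(s)$. Since $u(0)>0$, we have $u(0)-\kappa>-d(x)^2$. Therefore
$$\E(x)-\E(0)\le F(x,u(0)-\kappa)-F(0,u(0))=\int e^{-su(0)}\theta_s(0)(e^{\kappa s}f_s-1)\rho\,ds<0.$$
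For a unit vector $\xi$, Eq.~5.6 shows that $\xi\cdot J_s(0)\xi$ is nonincreasing. It runs from $1$ to $0$, so it decreases strictly. By Eq.~2.3, $\nabla^2\E(0)$ is negative definite. A local minimizer $(0,h)$ would have $h^2=u(0)$, but the nearby points $(x,\pm\sqrt{u(x)})$ have lower energy.\\

(ii) Let $c$ be a deep hole. At the position $(c,\sqrt{r_0^2-d(c)^2})$, at least three terms of Eq.~1.1 equal $-1$ and all others are negative. So $E(x,h_q)\le-3$.

For each $\delta>0$, the terms with $r\ge r_0+\delta$ sum to $o(1)$ as $q\to\infty$, uniformly in the position. The remaining terms are boundedly many, and each is at least $-1$. Also $V_q\to+\infty$ uniformly for $r\le r_0-\delta$. It follows that $d(x)^2+h_q^2\to r_0^2$, and then that $x$ has at least three nearest lattice points. These points form a Delaunay cell with circumcentre $x$. Such a cell of a planar lattice is a rectangle or a triangle, and its edges generate $\Lambda$. It suffices to show that its centroid $\bar x$ equals $x$, for then a triangular cell is equilateral.

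Group $\Lambda$ into shells $\Lambda_1,\Lambda_2,\dots$ by increasing distance from $x$. Let $r_k$ be the distance from $(x,h_q)$ to $\Lambda_k$, and put
$$t_k=(r_0/r_k)^{2q},\qquad w_k=\frac{t_k(1-t_k)}{r_k^2},\qquad v_k=\sum_{\lambda\in\Lambda_k}(\lambda-\bar x).$$
For large $q$ we have $h_q\ne0$. Stationarity in $h$ gives $\sum_kw_k|\Lambda_k|=0$, and stationarity in $x$ then gives $\sum_kw_kv_k=0$.

We have $v_1=0$. Suppose that $k\ge2$ is the first index with $v_k\ne0$. Since $t_k\to0$, for large $q$ we have $0<w_l/w_k\le2(r_k/r_l)^{2q}$ for all $l>k$. Divide $\sum_lw_lv_l=0$ by $w_k$ and let $q\to\infty$. Dominated convergence gives $v_k=0$, a contradiction.

So every shell has centroid $\bar x$, and $m_s(x)=\bar x$ for all $s$. Letting $s\to0$ gives $\bar x=x$. $\hfill\blacksquare$

\begin{thebibliography}{99}
\bibitem{acmm} D. Alonso-Or\'an, F. Chamizo, \'A. D. Mart\'inez and A. Mas, Pointwise monotonicity of heat kernels, Rev. Mat. Complut. 36 (2023).
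\bibitem{ab} R. Atar and K. Burdzy, On Neumann eigenfunctions in lip domains, J. Amer. Math. Soc. 17 (2004), 243--265.
\bibitem{bachoc} C. Bachoc, P. Moustrou, F. Vallentin and M. C. Zimmermann, Polarization of lattices: stable cold spots and spherical designs (2025).
\bibitem{baernstein} A. Baernstein II, A minimum problem for heat kernels of flat tori, in: Extremal Riemann Surfaces, Amer. Math. Soc., 1997, 227--243.
\bibitem{betermin} L. B\'etermin, Local variational study of 2d lattice energies and application to Lennard-Jones type interactions, arXiv:1611.07820.
\bibitem{bfs} L. B\'etermin, M. Faulhuber and S. Steinerberger, A variational principle for Gaussian lattice sums, arXiv:2110.06008.
\bibitem{bp} L. B\'etermin and M. Petrache, Dimension reduction techniques for the minimization of theta functions on lattices, arXiv:1607.08716.
\bibitem{clz} Z. Chen, C.-G. Long and S. Zhang, Classification of critical points of heat kernels on flat tori and Riemann theta functions, arXiv:2611.19067.
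\bibitem{karlin} S. Karlin, Total Positivity, Stanford University Press, 1968.
\bibitem{kato} T. Kato, Schr\"odinger operators with singular potentials, Israel J. Math. 13 (1972), 135--148.
\bibitem{luowei} S. Luo and J. Wei, On minima of 3D Lennard-Jones lattice energy and FCC-tetragonal-simple hexagonal phase transitions, arXiv:2611.19696.
\bibitem{trappe} M. G. Martin and J. I. Siepmann, Transferable potentials for phase equilibria. 1. United-atom description of $n$-alkanes, J. Phys. Chem. B 102 (1998), 2569--2577.
\bibitem{montgomery} H. L. Montgomery, Minimal theta functions, Glasgow Math. J. 30 (1988), 75--85.
\bibitem{nelson} R. Nelson et al., Structure of the cross-$\beta$ spine of amyloid-like fibrils, Nature 435 (2005), 773--778.
\bibitem{rs} O. Regev and N. Stephens-Davidowitz, An inequality for Gaussians on lattices, arXiv:1502.04796.
\bibitem{sawaya} M. R. Sawaya et al., Atomic structures of amyloid cross-$\beta$ spines reveal varied steric zippers, Nature 447 (2007), 453--457.
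\bibitem{steele} W. A. Steele, The physical interaction of gases with crystalline solids I, Surface Sci. 36 (1973), 317--352.
\bibitem{zhang} J. Zhang, Y. Hou, Y. Wang, C. Wang and X. Zhang, The LBFGS quasi-Newtonian method for molecular modeling prion AGAAAAGA amyloid fibrils, arXiv:1206.1755.
\end{thebibliography}
\end{document}
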